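# A Short Proof of the Bounds for Fair and Equitable Facility Location

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the five-part theorem of Sternbach and Cohen on choosing reps (representatives) in a metric space under a satisfiable equity constraint. One construction, in general metrics, yields both NP-completeness results and the unboundedness result. A standard greedy scan yields the 3-fair algorithm, and a pigeonhole argument on the real line shows that 3 is optimal. The proof works for every number $n\ge2$ of required property values. Its only external ingredient is the NP-completeness of Dominating Set.

## KEYWORDS

Facility Location; Fairness; Equity Constraints; Dominating Set

## 1 INTRODUCTION

When a few agents are chosen to represent many, two demands compete. Every agent wants a rep in her own neighborhood, and every social group is entitled to a number of seats. Sternbach and Cohen [10] describe the price of meeting both. If neighborhoods are enlarged until they contain every group entitled to a seat, then all agents can be served within three times their neighborhood radius, and this is optimal. If the groups are ignored in defining neighborhoods, no constant factor suffices. Moreover, deciding whether a given factor is attainable is NP-complete as soon as neighborhoods may miss one group.

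Three of the five parts of their theorem turn out to have a common cause. A group that may be absent from neighborhoods can be used to shrink them, without giving anyone else a seat.

*Example 1.1.* A district has 100 widely separated hamlets, each with two residents, and a council of 10 seats. A seat stands for 20 people, so each neighborhood spans at least ten hamlets. Now add a remote group of 200 people, and reserve a seat for every one of them. With 400 people and 210 seats, a seat stands for fewer than two people. The neighborhood of each original resident shrinks to her own hamlet, yet the hamlets still share 10 seats. If all hamlets have the same diameter, placing these seats fairly is just the ordinary 10-center problem, at whatever scale we choose. ◻

Our tools come from earlier work on center problems. Encoding domination by two distances in ratio $1:2$ is the classical reduction for $k$-center [6]. Jung, Kannan and Lutz [7] reduce Dominating Set to fair facility location without equity constraints. They control the radii by adding pendant vertices and 4-cycles, and then count the centers that the cycles consume. Thejaswi [11], for $k$-center with group quotas, uses remote points to absorb a quota and duplicates points across groups. Our reduction combines these ideas. Its padding is selected by the equity constraint itself, so no forcing argument is needed, and the same instance serves every neighborhood definition that may miss a group.

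The greedy scan is due to Plesník [9] and was applied to density-based radii in [2, 7]. Moving each center within its ball, for a factor of 3, is the supplier argument of [5]; see [1] for unequal radii. We claim no new idea for that part. Our matching lower bound applies the pigeonhole principle to copies of a small configuration, as the lower bound of 2 in [7] does with a different configuration.

The extended abstract [10] contains no proofs. A later paper [3] treats the same model. Its full text was not available to us, so we cannot compare our proofs with it or exclude overlap.

## 2 CONTRIBUTIONS

We use the definitions of [10]. Let $P$ be a set of $N$ points with a metric $d$, each point carrying a property value. An *equity constraint* $\mathcal E$ gives each value $c$ an integer quota $\mathcal E(c)\ge0$, with total $k\ge1$. A value is *required* if its quota is positive, and $n$ denotes the number of required values. A set $S\subseteq P$ is *equitable* if it has exactly $\mathcal E(c)$ points of each value $c$. We assume that $P$ has at least $\mathcal E(c)$ points of each value $c$, since otherwise no equitable set exists. For complexity statements, $d$ is given as a table of rationals.

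For $0\le f\le n$, the radius $NR_{f,\mathcal E}(x)$ is the least $r$ such that the closed ball of radius $r$ about $x$ contains at least $N/k$ points of $P$ and at least $f$ distinct required values. Set

$$\alpha_{f,\mathcal E}(P,S)=\max_{x\in P}\frac{d(x,S)}{NR_{f,\mathcal E}(x)},\qquad \alpha^*_{f,\mathcal E}(P)=\min_{S\text{ equitable}}\alpha_{f,\mathcal E}(P,S).$$

A radius can vanish only when $k=N$, and hence $S=P$; we then read $0/0$ as 1, following [7]. An algorithm is *$(f,\alpha)$-fair* if it always returns an equitable $S$ with $\alpha_{f,\mathcal E}(P,S)\le\alpha$.

**Theorem 2.1** (stated in [10]). *Fix any $n\ge2$ and $0<f<n$. For instances with $n$ required values:*

1. *it is NP-complete to decide whether $\alpha^*_{0,\mathcal E}(P)\le2$;*
2. *$\alpha^*_{0,\mathcal E}(P)$ can be arbitrarily large;*
3. *some polynomial-time algorithm is $(n,3)$-fair;*
4. *some instance, which may be taken on the real line, has $\alpha^*_{n,\mathcal E}(P)\ge3$;*
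5. *it is NP-complete to decide whether $\alpha^*_{f,\mathcal E}(P)\le3$.*

Items 1, 2 and 5 follow from one lemma. A set $D$ of vertices *dominates* a graph $G$ if every vertex is in $D$ or adjacent to a member of $D$. Given $G$ with vertex set $V$ and an integer $K\le|V|$, it is NP-complete to decide whether at most $K$ vertices can dominate $G$ [4]. We may assume $K\ge n-1$, by adding $n$ isolated vertices and increasing $K$ by $n$.

**Lemma 2.2.** *Given $n\ge2$, a rational $t\ge1$, a graph $G$ and an integer $K$ with $n-1\le K\le|V|$, one can build in polynomial time an instance with $n$ required values such that, for all $0\le f<n$:*

- *$\alpha^*_{f,\mathcal E}(P)\le t$ if $G$ has a dominating set of size at most $K$;*
- *$\alpha^*_{f,\mathcal E}(P)=2t$ otherwise.*

*Proof.* Replace each vertex by a *cluster* of $n$ points that carries exactly the values $1,\dots,n-1$, one of them twice. Give these values positive quotas summing to $K$. Add a set $Z$ of $n|V|$ points of value $n$, and put $\mathcal E(n)=|Z|$. Thus every equitable set consists of $Z$ and $K$ cluster points.

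Distinct points are at distance 1 if they share a cluster, $t$ if they lie in clusters of adjacent vertices, and $2t$ in all other cases. This is a metric: a triangle with two points in one cluster has sides $1,a,a$ with $a\ge1$, and any other triangle has all its sides in $\{t,2t\}$.

Since $N=2|Z|$, $k=|Z|+K$ and $0<K<|Z|$, we have $1<N/k<2$. A ball therefore has enough points exactly when it has at least two, so every radius is at least 1. A cluster has at least two points and $n-1\ge f$ required values, so every cluster point has radius exactly 1. The points of $Z$ are always reps. Hence, for every equitable $S$,

$$\alpha_{f,\mathcal E}(P,S)=\max_{x\in P}d(x,S).$$

If at most $K$ vertices dominate $G$, extend them to exactly $K$ vertices. Choose one point from each of their clusters, with values meeting the quotas, and add $Z$. Every point is within distance $t$ of this equitable set.

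Otherwise, let $S$ be any equitable set. It meets at most $K$ clusters, whose vertices leave some vertex undominated. The cluster of that vertex is at distance $2t$ from $S$, and no distance is larger. ◻

*Proof of Items 1, 2 and 5.* Both decision problems are in NP, with $S$ as the certificate. Lemma 2.2 with $t=2$ and $t=3$ shows that they are NP-hard. For Item 2, take $G$ to be $n$ isolated vertices and $K=n-1$. The optimal ratio is then $2t$, where $t$ is as large as we wish. ◻

*Proof of Item 3.* Write $r(x)=NR_{n,\mathcal E}(x)$, and let $B(x)$ be the set of points of $P$ within distance $r(x)$ of $x$. Scan these balls in order of nondecreasing radius, keeping each one that is disjoint from all balls kept so far. Each has at least $N/k$ points, so at most $k$ are kept.

Form a list $c_1,\dots,c_k$ in which each value $c$ occurs $\mathcal E(c)$ times. Every ball contains every required value, so we can choose a point of value $c_i$ from the $i$-th kept ball. These points are distinct. Fill the remaining quotas with arbitrary unused points to obtain an equitable set $S$. All of this takes polynomial time.

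Every ball $B(x)$ meets a kept ball $B(y)$ with $r(y)\le r(x)$, possibly itself. Take $z\in B(x)\cap B(y)$ and $s\in S\cap B(y)$. Then

$$d(x,s)\le d(x,z)+d(z,y)+d(y,s)\le r(x)+2r(y)\le3r(x).\qquad ◻$$

For Item 4 it helps to picture the case $n=2$. The construction below then consists of six separated copies of five equally spaced points, colored

$$\text{red}\quad\text{blue}\quad\text{blue}\quad\text{blue}\quad\text{red},$$

with quotas of nine red reps and one blue rep.

*Proof of Item 4.* Put $m=n-1$ and $q=2m+1$. A *block* is a run of $4m+1=2q-1$ consecutive integers. Its two ends are red, and its interior points cycle through $m$ other values. Let $P$ consist of $nq$ blocks, at distance at least $3m$ from one another. Give each non-red value quota 1, and give red the quota $2(nq-m)-1$. Then $k=n(2q-1)$ and $N=nq(2q-1)$, so $N/k=q$.

Let $S$ be equitable. At least $nq-m$ blocks have no non-red rep. Together they have more red points than the red quota, so one of them has an end $e\notin S$. Let $x$ be the point of that block at distance $m$ from $e$. The only possible rep in the block is its other end, so $d(x,S)\ge3m$. On the other hand, the ball of radius $m$ about $x$ contains $e$ and $2m$ consecutive interior points. These are $q$ points carrying all $n$ values, so $NR_{n,\mathcal E}(x)\le m$. Thus $\alpha_{n,\mathcal E}(P,S)\ge3$. ◻

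This proves Theorem 2.1, and slightly more. For every fixed $n\ge2$ and $0\le f<n$, the same argument shows that $\alpha^*_{f,\mathcal E}(P)$ is unbounded, and that deciding $\alpha^*_{f,\mathcal E}(P)\le t$ is NP-complete for each fixed rational $t\ge1$. The algorithm and the certificate check remain polynomial when $n$ and $f$ are part of the input, so Items 1, 3 and 5 hold in that setting too.

For completeness, we also record the other theorem of [10], which is a routine assignment problem. Here there are disjoint nonempty communities $P^1,\dots,P^k$, and we seek an equitable set with one point from each. For $x\in P^i$, the index $RI(x)$ is the frequency of the value of $x$ in $P^i$, divided by the largest frequency of any value in $P^i$.

**Theorem 2.3** (stated in [10] as Theorem 2.2). *If such a set exists, one that maximizes the sum of the indices, or one that maximizes their minimum, can be computed in polynomial time.*

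*Proof.* Create $\mathcal E(c)$ seats for each value $c$. Join $P^i$ to a seat of value $c$ if $P^i$ has a point $x$ of that value, and give this edge weight $RI(x)$. A perfect matching yields an admissible set whose indices are the matched weights, and conversely. A maximum-weight perfect matching of a bipartite graph can be found, or shown not to exist, in polynomial time [8]. This handles the sum. For the minimum, find the largest edge weight $w$ such that the edges of weight at least $w$ contain a perfect matching. ◻

## 3 CONCLUSION

For $n\ge2$, Theorem 2.1 comes down to whether a neighborhood may miss a required value. If it may, that value can be used to set all relevant radii to 1, and the classical $k$-center reduction applies at any scale. If it may not, disjoint neighborhoods can be assigned values freely, and the worst-case ratio is exactly 3, already on the line. Our hardness proof uses general metrics and does not address the complexity in Euclidean spaces of fixed dimension.
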